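\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ete}[2]{#1^{\mathsf{e2e}\textnormal{-}{#2}}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\title{A Single Autoregressive Neuron Simulates Circuits\\ by Computing Every Gate Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Magen, Joshi, and Vardi proved that one neuron, applied autoregressively, can simulate any size-$s$ circuit on $n$ inputs that shares its activation, with dimension $O(ns+s^2)$ and $O(s^2)$ generation steps. Their proof schedules the gates along a Sidon set, obtained from a parabola over a prime field. We show that no Sidon set is needed if every gate is computed twice. We compute gate $j$ at steps $Mj-j$ and $Mj+j$, where $M=4s+1$, and let each of these two arithmetic progressions read its arguments from the other. Division with remainder then shows that no weights collide. The resulting proof is short and self-contained, and gives the Boolean, exact, and approximate forms of the theorem with the same bounds. For the approximate form, it also weakens local Lipschitz continuity to continuity.
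\end{abstract}

\section{Introduction}

An autoregressive model produces a Chain-of-Thought (CoT) by applying one next-token predictor again and again to its own output. When the predictor is a single neuron, the weight it gives to an earlier token depends only on the \emph{lag}, that is, on how far back the token lies. A circuit, in contrast, has a separate weight on every edge. Magen, Joshi, and Vardi~\cite{MJV26} showed that a single neuron can nevertheless simulate any circuit in quadratically many steps. Their key tool is a dense \emph{Sidon set}, a set of integers whose positive differences are all distinct. This suggests the following question:

\begin{question}[Simplicity]\label{q}
Can the same simulation bounds be reached without constructing a Sidon set?
\end{question}

\paragraph{Prior work and the remaining gap.}
Malach~\cite{Mal23} simulated threshold circuits using a new neuron at every step. Joshi et al.~\cite{JVB25} introduced the model with one shared predictor, and gave a simulation whose cost is exponential in the depth. An efficient simulation for depth two appears in~\cite{JMS26}. The only proof of the general theorem that we know of is that of~\cite{MJV26}. It generates gate $j$ at one step $t_j$ and stores the weight of the edge $(i,j)$ at lag $t_j-t_i$. If all edges are present and have different weights, this plan forces $\{t_1,\dots,t_s\}$ to be a Sidon set. To fit such a set into $O(s^2)$ steps, the proof uses the Erd\H{o}s--Tur\'an construction~\cite{ET41}: it finds a prime by Bertrand's postulate, shows that a parabola over that prime field is Sidon, and embeds the parabola in the integers.

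\paragraph{Our results.}
We answer Question~\ref{q} affirmatively, with a new proof of the main theorem of~\cite{MJV26}.

\begin{theorem}[Informal version of Theorems~\ref{thm:bool} and~\ref{thm:real}]
Let $\sigma$ be an activation such as threshold, ReLU, GELU, or sigmoid. One autoregressive $\sigma$-neuron of dimension $O(ns+s^2)$ simulates any given $\sigma$-circuit with $n$ inputs and $s$ gates in $4s^2+2s$ steps, whatever its depth.
\end{theorem}

The proof simplifies the original in three places:
\begin{itemize}
\item \textbf{Gates (Appendix~\ref{app:construction}).} Two arithmetic progressions replace the Sidon set. Primes and finite fields disappear, and the only arithmetic left is division with remainder.
\item \textbf{Inputs (Appendix~\ref{app:construction}).} The inputs are equally spaced, and the same division handles them. In~\cite{MJV26} they are split into $\lceil n/s\rceil$ blocks, each laid out along a second part of the Sidon set.
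\item \textbf{Approximation (Appendix~\ref{app:approx}).} Taking a limit replaces the tracking of Lipschitz constants, so continuity of $\sigma$ is enough.
\end{itemize}

The new idea is to give each gate two steps. A later gate then has two places from which to read each argument, and we can afford to put weight zero on every lag that causes a collision. We keep one device from~\cite{MJV26}: a leading $1$ in the prompt, which supplies the biases and silences the unused steps. Appendix~\ref{app:related} discusses other related ideas.

\section{Preliminaries}

\paragraph{Notation.}
We follow the notation of~\cite{MJV26}. In particular, $[n]=\{1,\dots,n\}$, and $\vu[\ell]$ and $\vu[-\ell]$ are the $\ell$-th entries of a vector $\vu$ from the left and from the right.

\paragraph{Autoregressive neurons.}
An activation $\sigma:\R\to\R$ and a vector $\vw\in\R^d$ define the predictor
\[
f_{\vw,\sigma}(\vu)=\sigma\Bigl(\sum_{\ell=1}^{\min\{d,m\}}\vw[-\ell]\,\vu[-\ell]\Bigr),\qquad \vu\in\R^m .
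\]
We abbreviate $w_\ell:=\vw[-\ell]$, the weight at lag $\ell$. A generation step appends $f_{\vw,\sigma}(\vu)$ to the current context $\vu$. Starting from a prompt $\vu$, the token appended at step $t$ is denoted $\ete{f_{\vw,\sigma}}{t}(\vu)$.

\paragraph{$\sigma$-circuits.}
A size-$s$ $\sigma$-circuit $C$ on $n$ inputs is a feedforward network with $s$ gates. We number the gates in topological order, with the output gate last, and give absent edges weight zero. The gate values are then
\begin{equation}\label{eq:circuit}
C_j(\vx)=\sigma\Bigl(\theta_j+\sum_{q=1}^n a_{qj}\,\vx[q]+\sum_{i<j}b_{ij}\,C_i(\vx)\Bigr),\qquad j\in[s],
\end{equation}
for real numbers $\theta_j,a_{qj},b_{ij}$, and $C(\vx)=C_s(\vx)$. A \emph{threshold circuit} has $\sigma(u)=\mathbf 1\{u\ge0\}$.

\section{Expressivity of a Single Autoregressive Neuron}

We state the Boolean result in Section~\ref{sec:bool} and the real-valued result in Section~\ref{sec:real}. Section~\ref{sec:idea} explains the idea, and Appendix~\ref{app:proof} contains the whole proof. For $n,s\ge1$, we use the parameters
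\begin{equation}\label{eq:params}
M=4s+1,\qquad T=Ms+s,\qquad D=Mn+T,\qquad n'=D+1,\qquad d=D+T .
\end{equation}
Thus $T=4s^2+2s$ and $n',d=O(ns+s^2)$.

\subsection{Simulating Boolean Threshold Circuits}\label{sec:bool}

\begin{theorem}[{\cite[Theorem~2]{MJV26}}]\label{thm:bool}
Let $\sigma(u)=\mathbf 1\{u\ge0\}$. For all $n,s$ there is a map $\phi_{n,s}:\{0,1\}^n\to\{0,1\}^{n'}$, computable in time polynomial in $n$ and $s$, such that every size-$s$ threshold circuit $C$ on $n$ inputs admits $\vw\in\R^d$ with
\[
\ete{f_{\vw,\sigma}}{T}(\phi_{n,s}(\vx))=C(\vx)\qquad\text{for all }\vx\in\{0,1\}^n .
\]
\end{theorem}

\subsection{Simulating Neural Networks}\label{sec:real}

Exact simulation uses the first assumption below, and approximate simulation uses the second.

\begin{assumption}\label{ass:exact}
The function $\sigma$ maps bounded sets to bounded sets and vanishes on some half-line $(-\infty,c_\sigma]$.
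\end{assumption}

\begin{assumption}\label{ass:approx}
The function $\sigma$ is continuous, and $\sigma(u)\to0$ as $u\to-\infty$.
\end{assumption}

Assumption~\ref{ass:exact} is the one made in~\cite{MJV26}. Assumption~\ref{ass:approx} is weaker than its counterpart there, which requires $\sigma$ to be locally Lipschitz.

\begin{theorem}[{cf.~\cite[Theorem~3]{MJV26}}]\label{thm:real}
For all $n,s$ there is a map $\phi_{n,s}:[0,1]^n\to[0,1]^{n'}$, computable in $O(n')$ real-RAM operations, such that every size-$s$ $\sigma$-circuit $C$ on $n$ inputs satisfies the following.
\begin{enumerate}
\item \textbf{Exact simulation.} Under Assumption~\ref{ass:exact}, some $\vw\in\R^d$ has
\[
\ete{f_{\vw,\sigma}}{T}(\phi_{n,s}(\vx))=C(\vx)\qquad\text{for all }\vx\in[0,1]^n .
\]
\item \textbf{Approximate simulation.} Under Assumption~\ref{ass:approx}, for each $\varepsilon>0$ some $\vw\in\R^d$ has
\[
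\bigl|\ete{f_{\vw,\sigma}}{T}(\phi_{n,s}(\vx))-C(\vx)\bigr|\le\varepsilon\qquad\text{for all }\vx\in[0,1]^n .
\]
\end{enumerate}
\end{theorem}

The proof also identifies every intermediate token.

\begin{property}[The generated CoT]\label{prop:cot}
In the exact simulations, the neuron generates $C_j(\vx)$ at steps $Mj-j$ and $Mj+j$ for each $j\in[s]$, and $0$ at all other steps in $[T]$. In the approximate simulation, each token is within $\varepsilon$ of this value.
\end{property}

So the CoT can be written down from the gate values without knowing the weights, which is what the learning applications in~\cite{MJV26} require. That paper records separately, as its Property~1, a CoT in which each gate appears once. The theorems do not need this variant, but Remark~\ref{rem:once} recovers it for completeness.

\subsection{Proof technique: two progressions that read from each other}\label{sec:idea}

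If the gates are placed along one arithmetic progression, the lag from gate $i$ to gate $j$ reveals only $j-i$, so many edges compete for one weight. Now place them along both $(M-1)j$ and $(M+1)j$. A lag that crosses from one progression to the other has the form
\[
(Mj\pm j)-(Mi\mp i)=M(j-i)\pm(j+i).
\]
Dividing by $M$ reveals both $j-i$ and $j+i$, and hence the edge. We store $b_{ij}$ at these two lags and put zero on the lags within a progression. Each copy of gate $j$ then reads exactly one copy of each earlier gate, so both copies compute $C_j(\vx)$.

For example, when $s=3$ the progressions are $12,24,36$ and $14,28,42$. The weight $b_{12}$ sits at lags $10$ and $16$, the weight $b_{23}$ at $8$ and $18$, and the weight $b_{13}$ at $22$ and $30$. Step $36$ reads steps $14$ and $28$, while step $42$ reads steps $12$ and $24$.

\section{Conclusion and Future Directions}

Sidon sets enter the simulation through the decision to compute each gate once. With two copies of each gate, a schedule that is linear in the gate index gives the same bounds. Our CoT still consists mostly of zeros, and we do not address the question from~\cite{MJV26} of whether $o(s^2)$ steps suffice. It would be interesting to know whether further recomputation shortens the CoT for sparse circuits.

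\begin{thebibliography}{DMM26}

\bibitem[BV02]{BV02}
P.~Boldi and S.~Vigna.
Fibrations of graphs.
\emph{Discrete Mathematics} 243 (2002), 21--66.

\bibitem[DMM26]{DMM26}
I.~Doron-Arad, I.~Mehalel, and E.~Mossel.
On the VC dimension of autoregressive linear threshold functions.
arXiv:2610.36970, 2026.

\bibitem[ET41]{ET41}
P.~Erd\H{o}s and P.~Tur\'an.
On a problem of Sidon in additive number theory, and on some related problems.
\emph{J. London Math. Soc.} 16 (1941), 212--215.

\bibitem[JMS+26]{JMS26}
N.~Joshi, R.~Magen, N.~Srebro, N.~Tsilivis, and G.~Vardi.
Learning to think from multiple thinkers.
arXiv:2604.24737, 2026.

\bibitem[JVB+25]{JVB25}
N.~Joshi, G.~Vardi, A.~Block, S.~Goel, Z.~Li, T.~Misiakiewicz, and N.~Srebro.
A theory of learning with autoregressive chain of thought.
\emph{COLT} 2025, 3161--3212.

\bibitem[Mal23]{Mal23}
E.~Malach.
Auto-regressive next-token predictors are universal learners.
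arXiv:2309.06979, 2023.

\bibitem[MJV26]{MJV26}
R.~Magen, N.~Joshi, and G.~Vardi.
The surprising expressivity of a single neuron with autoregressive chain-of-thought.
arXiv:2610.17283, 2026.

\bibitem[RSL25]{RSL25}
D.~A.~R. Robin, K.~Scaman, and M.~Lelarge.
Random sparse lifts: construction, analysis and convergence of finite sparse networks.
arXiv:2501.05930, 2025.

\bibitem[VP11]{VP11}
P.~P. Vaidyanathan and P.~Pal.
Sparse sensing with co-prime samplers and arrays.
\emph{IEEE Trans. Signal Processing} 59 (2011), 573--586.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The theorems, and the plan of storing edge weights at lags while forcing unused steps to zero, come from~\cite{MJV26}, which builds on the simulation in~\cite{JVB25}. The two ingredients we add are familiar in other settings. Two arithmetic progressions can have quadratically many distinct cross differences, and coprime sensor arrays are based on this fact~\cite{VP11}. Our doubled circuit is the bipartite double cover of the graph of gates, and it is well known that passing to a cover preserves what a network computes; see~\cite{BV02}, and~\cite{RSL25} for neural networks.

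In the autoregressive setting, Doron-Arad, Mehalel, and Mossel~\cite{DMM26} implement a particular digit-extraction recursion with one threshold neuron. They also separate lags by residues and store some bits twice. Their second bit is a copy of the adjacent first bit. Ours is computed afresh, so the activation need not be able to copy a value. The proof below uses no result from any of these works.

\section{Expressivity}\label{app:proof}

Fix a circuit as in~\eqref{eq:circuit} and the parameters~\eqref{eq:params}. We write the prompt as $(y_{-D},\dots,y_0)$ and the generated tokens as $y_1,\dots,y_T$. The \emph{steps of gate $j$} are $Mj-j$ and $Mj+j$, and all other steps in $[T]$ are \emph{idle}. Since $M>2s$, both steps of a gate precede both steps of the next gate. The last step $T$ belongs to the output gate.

\subsection{The construction}\label{app:construction}

\paragraph{Construction of the prompt.}
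Let $\phi_{n,s}(\vx)=(y_{-D},\dots,y_0)$, where
\[
y_{-D}=1,\qquad y_{-Mq}=\vx[q]\quad(q\in[n]),
\]
and all other entries are $0$. This map depends only on $n$ and $s$, takes $O(n')$ operations, and sends binary inputs to binary prompts.

\paragraph{Construction of $w_{D+1},\dots,w_{D+T}$.}
At step $t$, the leading $1$ is at lag $D+t$. For a number $K$ to be chosen later, set
\[
w_{D+t}=\begin{cases}\theta_j&\text{if $t$ is a step of gate $j$},\\ -K&\text{if $t$ is idle}.\end{cases}
\]
No other token to the left of position $-Mn=T-D$ is nonzero. Hence, for $t\in[T]$,
\begin{equation}\label{eq:rec}
y_t=\sigma\bigl(w_{D+t}+S_t(\vy)\bigr),\qquad\text{where}\quad S_t(\vy):=\sum_{\tau=T-D}^{t-1}w_{t-\tau}\,y_\tau .
\end{equation}
The sum $S_t$ involves only $w_1,\dots,w_D$, which we now choose independently of $K$.

\paragraph{Construction of $w_1,\dots,w_D$.}
Let $\vz=\vz(\vx)$ be the sequence we want to obtain: $z_\tau=y_\tau$ for $\tau\le0$, $z_t=C_j(\vx)$ at both steps of gate $j$, and $z_t=0$ at idle steps.

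\begin{claim}\label{claim}
There are $w_1,\dots,w_D$ such that, for every $\vx$, every $j\in[s]$, and each step $t$ of gate $j$,
\[
S_t(\vz)=\sum_{q=1}^n a_{qj}\,\vx[q]+\sum_{i<j}b_{ij}\,C_i(\vx),
\qquad\text{and hence}\qquad z_t=\sigma\bigl(\theta_j+S_t(\vz)\bigr).
\]
\end{claim}

\begin{proof}
Since $M=4s+1$, every integer equals $Mh\pm r$ for a unique pair of integers $(h,r)$ with $0\le r\le2s$. For $t=Mj\pm j$, the table lists all tokens in $S_t(\vz)$ that can be nonzero. The last row occurs only for $t=Mj+j$.
\begin{center}
\begin{tabular}{@{}llllc@{}}
\toprule
Token & Position & Lag $Mh\pm r$ & Case & Weight\\
\midrule
input $q$ & $-Mq$ & $M(j+q)\pm j$ & $h>r$ & $a_{qj}$\\
gate $i<j$, opposite sign & $Mi\mp i$ & $M(j-i)\pm(j+i)$ & $0<h<r$ & $b_{ij}$\\
gate $i<j$, same sign & $Mi\pm i$ & $M(j-i)\pm(j-i)$ & $0<h=r$ & $0$\\
gate $j$, first copy & $Mj-j$ & $2j$ & $h=0$ & $0$\\
\bottomrule
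\end{tabular}
\end{center}
The four cases are mutually exclusive, so a lag determines its row. In the first row it also determines $j=r$ and $q=h-r$. In the second it determines $j=(r+h)/2$ and $i=(r-h)/2$. Thus, over all gates and both signs, the last column never gives one lag two different weights. Assign these weights, and give all remaining lags in $[D]$ weight $0$. Summing over the table gives the formula for $S_t(\vz)$, and~\eqref{eq:circuit} gives the one for $z_t$.
\end{proof}

Under either assumption, $\sigma$ maps bounded sets to bounded sets. By induction on $j$ in~\eqref{eq:circuit}, every $C_j$ is therefore bounded on $[0,1]^n$. So there is a number $B$, independent of $K$, with
\[
|S_t(\vz)|\le B\qquad\text{for all $t\in[T]$ and $\vx\in[0,1]^n$}.
\]

\subsection{Exact simulation}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:real}(1) and Theorem~\ref{thm:bool}]
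Take $K=B-c_\sigma$. Then $\vz$ satisfies the recurrence~\eqref{eq:rec}. At the steps of a gate this is Claim~\ref{claim}, and at an idle step it holds because $-K+S_t(\vz)\le c_\sigma$. The recurrence determines each token from the earlier ones, and $\vy$ and $\vz$ share their prompt, so $\vy=\vz$. This gives Property~\ref{prop:cot}, and in particular $y_T=C(\vx)$.

The threshold activation satisfies Assumption~\ref{ass:exact} with $c_\sigma=-1$. Restricting to binary inputs gives Theorem~\ref{thm:bool}.
\end{proof}

\subsection{Approximate simulation}\label{app:approx}

\begin{proof}[Proof of Theorem~\ref{thm:real}(2)]
We show by induction on $t$ that $y_t\to z_t$ as $K\to\infty$, where all limits are uniform over $\vx\in[0,1]^n$. The two sequences agree for $t\le0$. If the statement holds before step $t$, then $S_t(\vy)\to S_t(\vz)$, and so $|S_t(\vy)|\le B+1$ for large $K$.
\begin{itemize}
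\item If $t$ is idle, then $y_t=\sigma(-K+S_t(\vy))\to0=z_t$, because $\sigma$ tends to $0$ at $-\infty$.
\item If $t$ is a step of gate $j$, then $y_t=\sigma(\theta_j+S_t(\vy))\to\sigma(\theta_j+S_t(\vz))=z_t$, by Claim~\ref{claim} and the uniform continuity of $\sigma$ on $[\theta_j-B-1,\theta_j+B+1]$.
\end{itemize}
A large enough $K$ therefore gives $|y_t-z_t|\le\varepsilon$ for all $t\in[T]$ and all $\vx$. This is the approximate part of Property~\ref{prop:cot}, and the case $t=T$ is the theorem.
\end{proof}

\section{An Additional Remark}

\begin{remark}[Writing each gate once]\label{rem:once}
Nothing above depends on this remark. Property~1 of~\cite{MJV26} asks for efficiently computable steps $t_1<\dots<t_s=T$, depending only on $n$ and $s$, with $C_j(\vx)$ generated at step $t_j$ and $0$ elsewhere. To obtain it, substitute a Sidon schedule of Erd\H{o}s--Tur\'an type~\cite{ET41} into our proof.

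By Bertrand's postulate there is a prime $p$ with $2s<p<4s$. Let $t_1<\dots<t_s=T<p^2$ be the numbers $k+p\,(k^2\bmod p)$, $k\in[s]$, in increasing order. The difference of the numbers with indices $k\ne m$ determines $k-m$, by reduction modulo $p$. It then determines $k^2-m^2$ modulo $p$, hence $k+m$, and hence $k$ and $m$. So the lags between gates are distinct, and they are less than $T$.

Put $\vx[q]$ at position $-T-pq$ and set $D=2T+pn$. The lag $t_j+T+pq$ from input $q$ to gate $j$ lies in $(T,D]$. It determines $j$ by its residue modulo $p$, and then $q$. Every edge thus has a lag of its own, and storing its weight there gives Claim~\ref{claim}. The rest of Appendix~\ref{app:proof} applies unchanged, with $T=O(s^2)$ and $n',d=O(ns+s^2)$.
\end{remark}

\end{document}
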